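\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PR}{\mathbb{P}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\List}{\mathsf{F}}
\newcommand{\Sys}{\mathcal{M}}
\DeclareMathOperator{\TV}{TV}

\title{The sample complexity of learning\\ an approximate information state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate information state (AIS) is a compression of the history that
supports an approximate dynamic program. We determine how many episodes an
agent needs when it knows only that an AIS belongs to a large list of
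candidates. The answer depends on the horizon $T$, the number of actions $n_A$,
the accuracy $\varepsilon$, and the coverability $C$ of the values that the
candidates report. When $\log(Tn_A)\ll\log(C/\varepsilon)\ll T\log n_A$, the
minimax number of episodes is
\[
  \exp\Bigl((1+o(1))\sqrt{2\,T\,\log n_A\,\log(C/\varepsilon)}\Bigr).
\]
The upper bound is attained by a simple algorithm that becomes more optimistic
as an episode proceeds. It applies to general partially observed systems, needs
no observability, Bellman completeness or simulator, and recovers the
performance guarantee of planning with a known AIS. The lower bound holds even
if the list contains an exact information state with its exact model. It also
holds for Markov decision processes with a realizable optimal action-value
function. Thus realizability and coverability do not suffice for polynomial
sample complexity in online reinforcement learning, but they do reduce the
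exponent from linear in the horizon to its square root.
\end{abstract}

\section{Introduction}

An agent in a partially observed system must summarize its history before it
can plan. \citet{AIS} identified what such a summary has to do. If it
approximately predicts the reward and its own next value, then it is an
\emph{approximate information state} (AIS), and the dynamic program built on it
yields a nearly optimal policy. These properties refer only to observable
quantities, which suggests that an AIS can be learned. The gradient algorithms
of \citet{AIS} do so in experiments, but come with no bound on the amount of
interaction required.

There are several guarantees for learning with a given compression
\citep{Dong2022,Seyedsalehi2023}, and for selecting one from a short list at a
cost polynomial in the length of the list \citep{Maillard2011,Ortner2014}. A
parametric family of recurrent networks, however, is an exponentially long
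list, and we can afford to pay only for the logarithm of its length. Importance
sampling achieves this with about $n_A^T$ episodes \citep{Kearns1999}, and
combination locks show that this cannot be improved in general
\citep{Krishnamurthy2016}.

Polynomial bounds are available under structural conditions such as
observability of a small hidden state \citep{Liu2022,Golowich2022} or low
Bellman rank \citep{Jiang2017}. These conditions can fail when the observations
contain temporally correlated distractors \citep{Efroni2022,Xie2023}, which is
one of the main reasons to use an AIS. A condition that is unaffected by
distractors is \emph{coverability} \citep{Xie2023}: the state distributions of
all policies are dominated by one measure of total mass $C$.

Coverability gives polynomial sample complexity when it is combined with Bellman
completeness \citep{Xie2023}, with realizable density ratios
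\citep{Amortila2024}, or with a simulator that can be reset to visited states
\citep{Mhammedi2024}. These works leave open the basic case in which the agent
runs ordinary episodes and knows only that one of its candidates is correct. For
that case we know of no published bound that is subexponential in the horizon,
and of no published superpolynomial lower bound.

We determine the sample complexity of this problem, including the leading
constant in the exponent. The paper is organized as follows.
\begin{enumerate}
\item In Sec.~\ref{sec:prelim}, we formulate the learning problem and define
  coverability for a list of history-dependent candidates.
\item In Sec.~\ref{sec:upper}, we present an algorithm, \emph{graduated
  optimism}. For a list $\List$, it uses at most about
  $n_AT^2\varepsilon^{-2}\log|\List|\cdot
  \exp\sqrt{2T\log n_A\log(2CT/\varepsilon)}$ episodes. If the list contains an
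  AIS, the learned policy meets the planning bound of \citet{AIS} up to
  $\varepsilon$.
\item In Sec.~\ref{sec:lower}, we prove a matching lower bound. It holds for
  exact information states, and for Markov decision processes (MDPs) whose
  optimal action-value function is in the list.
\item In Sec.~\ref{sec:minimax}, we combine the two bounds, and show that the
  sample complexity is superpolynomial even for constant $C$ and $\varepsilon$.
  In Sec.~\ref{sec:discounted}, we treat discounted rewards.
\end{enumerate}

\section{Preliminaries: Approximate information states and coverability}
\label{sec:prelim}

\subsection{System model}

We use the input-output model of \citet{AIS}, with an initial observation $Y_0$.
At each time $t\in\{1,\dots,T\}$ the agent knows the history
$H_t=(Y_{0:t-1},A_{1:t-1})$ and chooses one of $n_A\ge2$ actions $A_t$. The
system returns an observation $Y_t$ from a finite set and a reward $R_t$. Their
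law may depend on the entire past. Rewards are nonnegative and
$\sum_tR_t\le1$. Policies may be randomized and history dependent. We write
$J(\pi)=\EXP^\pi[\sum_tR_t]$ and $J^*=\max_\pi J(\pi)$.

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\TV(P,Q)$ is the largest
difference between the probabilities that $P$ and $Q$ assign to an event.
Constants in $O(\cdot)$ are absolute.

\subsection{Approximate information states and consistent candidates}

A \emph{generator} consists of history compressions $\hat\sigma_t$, reward
functions $\hat r_t$ and transition kernels $\hat P_t$ on the compressed space.
Let $\hat Q_t$, $\hat V_t$ and $\hat\pi_t$ be the action-value functions, value
functions and a deterministic greedy policy of the MDP $(\hat r,\hat P)$.

\begin{definition}[\citealp{AIS}]
Let $\mathfrak F$ be a class of functions. A generator is an
$\{(\varepsilon_t,\delta_t)\}$-\emph{AIS generator} if the following hold for
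every feasible history $h$ at time $t$ and every action $a$.
\begin{description}
\item[(AP1)] $|\EXP[R_t\mid h,a]-\hat r_t(\hat\sigma_t(h),a)|\le\varepsilon_t$.
\item[(AP2)] The integrals of any function in $\mathfrak F$ against the
  conditional law of $\hat\sigma_{t+1}(H_{t+1})$ given $(h,a)$ and against
  $\hat P_t(\cdot\mid\hat\sigma_t(h),a)$ differ by at most $\delta_t$.
\end{description}
\end{definition}

\citet{AIS} also give a stronger formulation, in which the compression is
updated recursively and comes with a kernel that predicts the next observation.
We call a generator \emph{exact} if it has this stronger form and predicts both
the expected reward and the law of the next observation without error. An exact
generator satisfies (AP1) and (AP2) with $\varepsilon_t=\delta_t=0$ for every
$\mathfrak F$.

Our algorithm uses a generator only through its values and its policy.

\begin{definition}
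A \emph{candidate} $f$ consists of functions $V^f_t$ from histories to $[0,1]$,
with $V^f_{T+1}=0$, and a deterministic policy $\pi^f$. Its \emph{claim} is
$v^f=\EXP[V^f_1(H_1)]$. Fix tolerances $e_t\ge0$ with
$\alpha\coloneqq\sum_te_t\le1$. The candidate is \emph{consistent} if, for every
$t$ and every feasible history $h$,
\begin{equation}\label{eq:consistent}
  V^f_t(h)\le\EXP\bigl[R_t+V^f_{t+1}(H_{t+1})\bigm|H_t=h,\ A_t=\pi^f_t(h)\bigr]+e_t .
\end{equation}
\end{definition}

A generator with values in $[0,1]$ defines the candidate
$V^f_t=\hat V_t\circ\hat\sigma_t$, $\pi^f_t=\hat\pi_t\circ\hat\sigma_t$. Let
$\rho_{\mathfrak F}(V)=\inf\{\rho>0:V/\rho\in\mathfrak F\}$.

\begin{proposition}\label{prop:ais}
Suppose that $f$ is defined by an AIS generator with
$\varepsilon_t+\rho_{\mathfrak F}(\hat V_{t+1})\delta_t\le e_t$ for all $t$.
Then $f$ is consistent and $v^f\ge J^*-\alpha$.
\end{proposition}
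\begin{proof}
By (AP1) and (AP2), $\hat Q_t(\hat\sigma_t(h),a)$ is within $e_t$ of
$\EXP[R_t+V^f_{t+1}(H_{t+1})\mid h,a]$. Taking $a=\pi^f_t(h)$
gives~\eqref{eq:consistent}. For an arbitrary action we get
$V^f_t(h)\ge\EXP[R_t+V^f_{t+1}(H_{t+1})\mid h,a]-e_t$. Summing this inequality
along an optimal policy gives $v^f\ge J^*-\alpha$.
\end{proof}

\subsection{Coverability}

Let $\List$ be a finite list of candidates, and let
$X_t=(V^f_t(H_t))_{f\in\List}$ be the vector of values they report at time $t$.

\begin{definition}
Let $m_t(x)=\sup_\pi\PR^\pi(X_t=x)$. The \emph{coverability} of the list is
$\max_t\sum_xm_t(x)$.
\end{definition}

The process $X_t$ need not be Markov. The next lemma is the usual way to bound
coverability.

\begin{lemma}\label{lem:cover}
Suppose that $X_t$ is a function of a finite-valued, possibly unobserved, random
variable $S_t$. Suppose that $S_t$ always lies in a random set $\mathcal S_t$
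whose law does not depend on the policy. Then
\[
  \sum_xm_t(x)\le\sum_s\sup_\pi\PR^\pi(S_t=s)\le\EXP|\mathcal S_t| .
\]
\end{lemma}
\begin{proof}
The first inequality holds because the supremum is subadditive. The second holds
because $\PR^\pi(S_t=s)\le\PR(s\in\mathcal S_t)$.
\end{proof}

We call $\max_t\sum_s\sup_\pi\PR^\pi(S_t=s)$ the \emph{state coverability}. Here
are some examples.
\begin{enumerate}
\item \textsc{Arbitrary systems:} The law of $H_t$ under any policy is at most
  $n_A^{t-1}$ times its law under uniformly random actions. So the coverability
  is always at most $n_A^{T}$.
\item \textsc{MDPs:} If the candidates are functions of the state of an MDP, the
  coverability is at most the state coverability. Up to a factor $n_A$, the
  latter is the coefficient of \citet{Xie2023}.
\item \textsc{Systems with distractors:} Suppose that the candidates are
  functions of an observation which is determined by one of $S$ controllable
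  states and by an arbitrary process that the agent cannot influence. Then the
  coverability is at most $S$.
\end{enumerate}

\subsection{The learning problem}

A \emph{learner} is given the list and the parameters $C$, $\varepsilon$ and
$(e_t)$. It runs $N$ independent episodes with adaptively chosen policies,
observes the observations and rewards, and returns a policy $\hat\pi$. Its
\emph{loss} is $J^*-\EXP[J(\hat\pi)]$.

Our bounds are expressed through $\Lambda\coloneqq T\log n_A$ and the function
\begin{equation}\label{eq:Psi}
  \Psi(\Lambda,L)\coloneqq\min_{b\in\{1,2,\dots\}}
  \Bigl\{\frac{\Lambda}{b}+\frac{(b-1)L}{2}\Bigr\},\qquad L>0 .
\end{equation}
For $x>0$ we have $\sum_{j\ge0}(x-jL)_+=\max_{b\ge1}\{bx-b(b-1)L/2\}$. Hence
$x=\Psi(\Lambda,L)$ is the solution of
\begin{equation}\label{eq:triangle}
  \sum_{j\ge0}(x-jL)_+=\Lambda .
\end{equation}
The function $\Psi$ is continuous, nondecreasing in both arguments, and
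homogeneous of degree one. By~\eqref{eq:triangle}, it equals $\Lambda$ when
$L\ge\Lambda$ and lies in $[L,\Lambda]$ otherwise. The inequality of arithmetic
and geometric means and the choice $b=\lceil\sqrt{2\Lambda/L}\rceil$ give
\begin{equation}\label{eq:sqrt}
  \sqrt{2\Lambda L}-L/2\le\Psi(\Lambda,L)\le\sqrt{2\Lambda L}.
\end{equation}

\section{Learning by graduated optimism}\label{sec:upper}

Random actions can test all candidates at once over a block of $n$ steps, at a
cost of $n_A^n$. The difficulty is to join the blocks. Suppose that the agent
follows a randomly chosen candidate through one block. Coverability implies that
the values reported at the end of the block say little about which candidate was
followed. The agent therefore loses little by switching to a candidate drawn
from a somewhat higher quantile of the reported values. The quantile becomes
more extreme by a fixed factor at every switch. This makes testing more
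expensive, and we compensate by making the blocks shorter.

\subsection{The algorithm}

Fix $\varepsilon\in(0,1]$ and an upper bound $C$ on the coverability. Let
\[
  \Gamma=2CT/\varepsilon,\qquad x^*=\Psi(\Lambda,\log\Gamma),\qquad M=n_Ae^{x^*}.
\]

\paragraph{Blocks.}
Divide the horizon into consecutive blocks $j=0,1,\dots,b-1$ of lengths
$n_j=\lceil(x^*-j\log\Gamma)/\log n_A\rceil$, shortening the last block to fit.
By~\eqref{eq:triangle}, the blocks with $j\log\Gamma<x^*$ suffice. Thus $b\le T$
and
\begin{equation}\label{eq:M}
  \Gamma^jn_A^{n_j}\le M\quad\text{for all }j<b .
\end{equation}
Let $t_j$ be the first time in block $j$, and let $t_b=T+1$. Let $G_j$ and
$\bar e_j$ be the sums of $R_t$ and of $e_t$ over block $j$. The
\emph{shortfall} of candidate $f$ on this block is
\[
  \Delta_j(f)=V^f_{t_j}(H_{t_j})-G_j-V^f_{t_{j+1}}(H_{t_{j+1}})-\bar e_j\in[-3,1].
\]

\paragraph{The policy associated with a distribution on candidates.}
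For a distribution $p$ on $\List$ with full support and $x\in[0,1]^\List$, let
\begin{equation}\label{eq:U}
  U_j(x)=\max\Bigl\{\sum_fp(f)w(f)x_f\;:\;0\le w\le\Gamma^j,\ \sum_fp(f)w(f)=1\Bigr\},
\end{equation}
and let $w_j(\cdot,x)$ be a maximizer. So $U_j(x)$ is the average of the largest
$\Gamma^{-j}$ fraction of the reported values. The policy $\mu_p$ acts as
follows. At time $t_j$ it draws a candidate $F_j$ with probabilities
$p(f)w_j(f,X_{t_j})$, and it follows $\pi^{F_j}$ throughout block $j$.

\paragraph{Learning the distribution.}
Let $p_1$ be uniform and let $\eta=\varepsilon/(64T^2M)$. In episode
$k=1,\dots,N$, do the following.
\begin{enumerate}
\item Draw a block $j$ uniformly at random. Follow $\mu_{p_k}$ before time
  $t_j$, and act uniformly at random from then on.
\item For each $f$, with $w_j$ computed from $p_k$, set
  \[
    \hat\ell_k(f)=b\,n_A^{n_j}\,w_j(f,X_{t_j})\,\Delta_j(f)\,
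    \IND\{A_t=\pi^f_t(H_t)\text{ throughout block }j\}-V^f_1(H_1).
  \]
\item Set $p_{k+1}(f)\propto p_k(f)\exp(-\eta\hat\ell_k(f))$.
\end{enumerate}
Return $\hat\pi=\mu_{p_k}$ for a uniformly random $k\in[N]$.

\subsection{Performance guarantee}

\begin{theorem}\label{thm:upper}
Suppose that the list has coverability at most $C$, and that $N\ge1$ satisfies
\[
  N\ge\frac{256\,n_AT^2\log|\List|}{\varepsilon^2}\,
  \exp\Bigl(\Psi\bigl(T\log n_A,\ \log(2CT/\varepsilon)\bigr)\Bigr).
\]
Then $\EXP[J(\hat\pi)]\ge v^f-\alpha-\varepsilon$ for every consistent candidate
$f\in\List$.
\end{theorem}
\begin{proof}
Fix $p$ for now. Let $\EXP^{j,f}$ denote expectation under the policy that
follows $\mu_p$ before time $t_j$ and $\pi^f$ from then on.

\emph{Step 1: switching candidates costs little.} We claim that, for $j<b-1$,
\begin{equation}\label{eq:switch}
  \EXP^{\mu_p}\bigl[V^{F_j}_{t_{j+1}}(H_{t_{j+1}})\bigr]
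  \le\EXP^{\mu_p}\bigl[U_{j+1}(X_{t_{j+1}})\bigr]+C/\Gamma .
\end{equation}
Write $X=X_{t_{j+1}}$ and $m=m_{t_{j+1}}$. For every $f$ and $x$,
\[
  \PR^{\mu_p}(F_j=f,\,X=x)
  =p(f)\,\EXP^{j,f}\bigl[w_j(f,X_{t_j})\IND\{X=x\}\bigr]
  \le p(f)\,\Gamma^j\,m(x).
\]
Suppose that $\PR^{\mu_p}(X=x)>m(x)/\Gamma$. Then
$w(f)=\PR^{\mu_p}(F_j=f\mid X=x)/p(f)$ is at most $\Gamma^{j+1}$, so it is
feasible in the definition of $U_{j+1}(x)$. The conditional expectation of
$V^{F_j}_{t_{j+1}}(H_{t_{j+1}})$ given $X=x$ is $\sum_fp(f)w(f)x_f$, which is
therefore at most $U_{j+1}(x)$. The remaining values of $x$ have total
probability at most $\sum_xm(x)/\Gamma\le C/\Gamma$. Since all values lie in
$[0,1]$, this proves~\eqref{eq:switch}.

\emph{Step 2: the performance of $\mu_p$.} Define
\[
  D_j(f)=\EXP^{j,f}\bigl[w_j(f,X_{t_j})\Delta_j(f)\bigr],\qquad
  \ell_p(f)=\sum_{j<b}D_j(f)-v^f .
\]
Set $U_b=0$, so that~\eqref{eq:switch} holds for $j=b-1$ as well. With
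expectations taken under $\mu_p$,
\begin{align*}
  \EXP[U_j(X_{t_j})]
  &\stackrel{(a)}=\EXP\bigl[V^{F_j}_{t_j}(H_{t_j})\bigr]
  \stackrel{(b)}=\EXP\bigl[G_j+V^{F_j}_{t_{j+1}}(H_{t_{j+1}})\bigr]
     +\bar e_j+\langle p,D_j\rangle\\
  &\stackrel{(c)}\le\EXP[G_j]+\EXP[U_{j+1}(X_{t_{j+1}})]
     +\bar e_j+\langle p,D_j\rangle+\frac{\varepsilon}{2T},
\end{align*}
where $(a)$ uses the law of $F_j$, $(b)$ uses the definition of the shortfall,
and $(c)$ uses~\eqref{eq:switch}. For $j=0$ the only feasible weight
in~\eqref{eq:U} is $w\equiv1$, so $\EXP[U_0(X_1)]=\sum_fp(f)v^f$. Summing over
the blocks gives $J(\mu_p)\ge-\langle p,\ell_p\rangle-\alpha-\varepsilon/2$.

Let $f^*$ be consistent. Summing~\eqref{eq:consistent} over block $j$ gives
$\EXP^{j,f^*}[\Delta_j(f^*)\mid H_{t_j}]\le0$. The weights are nonnegative, so
$D_j(f^*)\le0$ and $\ell_p(f^*)\le-v^{f^*}$. Therefore
\begin{equation}\label{eq:reduction}
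  v^{f^*}-J(\mu_p)\le\langle p,\ell_p\rangle-\ell_p(f^*)+\alpha+\varepsilon/2 .
\end{equation}

\emph{Step 3: exponential weights.} Conditionally on the earlier episodes,
$\hat\ell_k$ is an unbiased importance-sampling estimate of $\ell_{p_k}$.
By~\eqref{eq:M}, $|\hat\ell_k(f)|\le3TM+1\le4TM$. Given $j$ and $H_{t_j}$, the
indicator in $\hat\ell_k(f)$ has mean $n_A^{-n_j}$. Since
$\sum_fp_k(f)w_j(f,X_{t_j})=1$, it follows that
$\EXP\langle p_k,|\hat\ell_k|\rangle\le3T+1\le4T$. Hence
$\EXP\langle p_k,\hat\ell_k^2\rangle\le16T^2M$.

We have $\eta|\hat\ell_k|\le1$, and $e^{-z}\le1-z+z^2$ for $|z|\le1$. Thus
\[
  \frac1{|\List|}\exp\Bigl(-\eta\sum_k\hat\ell_k(f^*)\Bigr)
  \le\prod_k\bigl\langle p_k,e^{-\eta\hat\ell_k}\bigr\rangle
  \le\exp\Bigl(\sum_k\bigl\langle p_k,-\eta\hat\ell_k+\eta^2\hat\ell_k^2\bigr\rangle\Bigr).
\]
Taking logarithms and expectations, we obtain
\[
  \frac1N\sum_{k=1}^N\EXP\bigl[\langle p_k,\ell_{p_k}\rangle-\ell_{p_k}(f^*)\bigr]
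  \le\frac{\log|\List|}{\eta N}+16\eta T^2M\le\frac\varepsilon4+\frac\varepsilon4 .
\]
Averaging~\eqref{eq:reduction} over $p=p_1,\dots,p_N$ completes the proof.
\end{proof}

Theorem~\ref{thm:upper} and Proposition~\ref{prop:ais} give the following.

\begin{corollary}\label{cor:ais}
In the setting of Theorem~\ref{thm:upper}, suppose that some candidate is
defined by an AIS generator with
$\varepsilon_t+\rho_{\mathfrak F}(\hat V_{t+1})\delta_t\le e_t$ for all $t$.
Then the loss of graduated optimism is at most $2\alpha+\varepsilon$.
\end{corollary}

\subsection{Discussion and related work}

The term $2\alpha$ is the bound that \citet{AIS} prove for planning with a known
AIS. Not knowing the AIS therefore costs episodes, but does not amplify the
approximation error. In particular, $\alpha$ is not multiplied by $C$.

Testing pairs of policies and value functions by importance sampling goes back
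to \citet{Jiang2017}, who use blocks of length one. The update in Step~3 is the
exponential weights method of \citet{Auer2002}, with a bonus for large claims as
in \citet{Zhang2022}. Upper posterior quantiles are used for optimism in bandits
by \citet{Kaufmann2012}. The new ingredient is the use of quantiles that grow
\emph{within} an episode, together with the switching
inequality~\eqref{eq:switch}.

\section{A matching lower bound}\label{sec:lower}

We consider three classes of instances. In each, the coverability is at most $C$
and $|\List|\le n_A^{3T}$.
\begin{description}
\item[(C1) Correct values.] Some candidate is consistent with $e_t\equiv0$ and
  claims $J^*$.
\item[(C2) Exact information state.] The learner is given a list of generators,
  one of which is exact.
\item[(C3) Realizable MDP.] The system is a fully observed MDP with state
  coverability at most $C$. The learner is given a list of action-value
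  functions, one of which is the optimal one.
\end{description}
Both (C2) and (C3) are special cases of (C1). For $T\ge2$, $C\ge2$ and
$\varepsilon\in(0,1/8]$, define
\[
  L=\min\{\log(C/\varepsilon),\Lambda\},\qquad \zeta=\sqrt{\log(Tn_A)/L}.
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ such that the following holds whenever
$\zeta<1/c$. In each of the classes \textup{(C2)} and \textup{(C3)}, every
learner that uses at most
\[
  \exp\bigl((1-c\zeta)\,\Psi(\Lambda,L)\bigr)
\]
episodes has loss greater than $\varepsilon$ on some instance.
\end{theorem}

Each of our candidates promises a large reward to an agent that follows its
private instructions. An ordinary combination lock would have exponential
coverability, so an agent that strays must be able to rejoin the instructed path
by luck. We divide time into stages and let most false candidates withdraw their
promise at the end of each stage. The rare event that a false candidate keeps
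its promise is correlated with the luck needed to rejoin its path. The
correlation is tuned so that an agent that has rejoined sees the promise kept
with exactly the advertised probability. Only an agent that never strays during
a stage can detect the difference.

\subsection{The construction}

The parameters are an integer $r\ge1$, two powers $D>T^2$ and $B\ge8T$ of $n_A$,
a probability $\lambda$, a finite index set $\List$, and positive integers
$n_0,\dots,n_{s-1}$ (unrelated to the block lengths of Sec.~\ref{sec:upper}).
Let $W=DB$, $n=\sum_jn_j$ and $\chi=1/(2T)$. We require
\begin{equation}\label{eq:fit}
  2+n\,(1+\log_{n_A}W)\le T .
\end{equation}
The correlation comes from the following lemma.

\begin{lemma}\label{lem:types}
There are a finitely supported distribution $P$ on $[1,D]$ and a subset
$\mathsf S$ of its support such that the function
$\sigma(k)=P(k)\bigl(\IND\{k\in\mathsf S\}-(1-\chi)\bigr)$ satisfies:
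\begin{enumerate}
\item[\textup{(i)}] $\sum_k\sigma(k)k^i=0$ for all integers $r\le i\le r+T-1$;
\item[\textup{(ii)}] $\bigl|\sum_k\sigma(k)k^i\bigr|\le5$ for all integers $0\le i<r$;
\item[\textup{(iii)}] $q\coloneqq P(\mathsf S)\le8T\,(T^2/D)^r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d=T-1$ and $K=D/T^2>1$. Map $[-1,1]$ onto $[K,D]$ by the increasing affine
map, and let $k_0,\dots,k_d$ be the images of the points $\cos(l\pi/d)$. Let
$\gamma_l$ be the value at $1$ of the $l$th Lagrange basis polynomial for these
nodes. Then
\begin{equation}\label{eq:lagrange}
  \varphi(1)=\sum_l\gamma_l\,\varphi(k_l)
  \quad\text{for every polynomial $\varphi$ of degree at most $d$.}
\end{equation}
The point $1$ is the image of some $z<-1$ with
$|z|\le1+2K/(D-K)\le1+2/d^2\le\cosh(2/d)$. The numbers $\gamma_l$ alternate in
sign, and so do the values $\pm1$ of the Chebyshev polynomial $\mathrm T_d$ at
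the points $\cos(l\pi/d)$. Hence
$\sum_l|\gamma_l|=|\mathrm T_d(z)|\le\cosh2<4$.

Let $\mathsf S=\{k_l:\gamma_l>0\}$. Give mass $1/(1-\chi)$ to the point $1$,
mass $\gamma_l/(\chi k_l^r)$ to each $k_l\in\mathsf S$, and mass
$|\gamma_l|/((1-\chi)k_l^r)$ to each other $k_l$. Dividing by the total mass
$Z\ge1$ defines $P$. Then $\sigma(1)=-1/Z$ and $\sigma(k_l)=\gamma_l/(Zk_l^r)$.
Part~(i) is~\eqref{eq:lagrange} with $\varphi(k)=k^{i-r}$. Part~(ii) holds
because $\sum_k|\sigma(k)|k^r\le5$. Finally, $q\le4/(\chi K^r)$, which is~(iii).
\end{proof}

\paragraph{Primitive randomness.}
There are $n$ \emph{rounds}, grouped into consecutive \emph{stages} of
$n_0,\dots,n_{s-1}$ rounds. In every round there are $D$ \emph{doors} and $B$
\emph{keys}, which we identify with strings of actions of lengths $\log_{n_A}D$
and $\log_{n_A}B$. The following variables are drawn afresh in each episode,
independently for each index $f\in\List$. Each stage has an independent
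\emph{type} $k\sim P$. Given the types, each round independently has
\begin{itemize}
\item a uniformly random \emph{marked door};
\item a set of \emph{open doors}, which contains the marked door and contains
  each other door independently with probability $(k-1)/(D-1)$, where $k$ is the
  type of the stage;
\item an independent uniformly random \emph{secret key}.
\end{itemize}
Given the type, any fixed door is open with probability $k/D$.

\paragraph{The null system $\Sys_0$.}
The first step leads to round~1 with probability $\lambda$. Otherwise it leads
to an absorbing state with no rewards. Each index has a \emph{streak} in
$\{0,\dots,r\}$, initially $r$, and is \emph{alive} or \emph{dead}, initially
alive. Let $c_i=(n+1-i)/(8T)$. Round $i$ proceeds as follows.
\begin{enumerate}
\item The marked door of every index with streak $r$ is shown. The agent then
  spells a door, one action at a time.
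\item For every index, it is shown whether this door is open. If the index has
  streak $r$ and the door is its marked door, its secret key is shown too.
\item In one further step, the agent either stops or continues. One designated
  action stops; it earns the reward $c_i$ and leads to the absorbing state.
\item The agent spells a key. The round is a \emph{success} for an index if the
  door is open for it and the key is its secret key. A success increases its
  streak by one, up to the maximum $r$. A failure resets its streak to $0$.
\item If the round ends a stage, every index whose type is not in $\mathsf S$
  dies. Death is permanent, but dead indices continue to follow rules 1--4.
\end{enumerate}
After round $n$ there is one final step, which leads to the absorbing state. The
only rewards are those for stopping. By~\eqref{eq:fit}, all of this fits within
the horizon.

The observation, which we call the \emph{display}, consists of the time, the
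letters spelled in the current round, all streaks and alive bits, and everything
shown in the current round. The display and the current types together form a
Markov state. The types are not observed. The absorbing state displays only the
fact that it is absorbing.

\paragraph{The systems $\Sys_g$.}
For $g\in\List$, the system $\Sys_g$ differs from $\Sys_0$ in two ways.
\begin{enumerate}
\item[(a)] If $g$ is alive and has streak $r$ when rule~5 is applied, it dies
  with probability $\chi$ according to a fresh coin, regardless of its type.
\item[(b)] The final step pays reward $1$ if $g$ is alive and has streak $r$.
\end{enumerate}

\subsection{Value functions and coverability}

Let $\theta_{n+1}=1$. For $i\le n$, let
$\theta_i=(1-\chi)\theta_{i+1}+\chi c_{i+1}$ if round $i$ ends a stage, and let
$\theta_i=\theta_{i+1}$ otherwise. Then
$c_i\le1/8$ and $1/2\le(1-\chi)^s\le\theta_i\le1$.

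During a round, call an index \emph{guided} if it is alive, has streak $r$, and
all letters spelled so far in the round agree with its marked door and secret
key. After the door has been spelled, call it \emph{hopeful} if it is alive, has
streak at least $r-1$, the door is open for it, and its key has not been shown.
Both properties can be read from the display.

\begin{lemma}\label{lem:values}
Regard $\Sys_g$ as an MDP on its Markov state. Its optimal action-value function
$Q^g$ depends only on the display and the action. Its optimal performance is
$\lambda\theta_1\ge\lambda/2$. Its state coverability is at most
$1+2\lambda W^{r+1}$.
\end{lemma}
\begin{proof}
We show by backward induction that the optimal value during round $i$ is
\begin{equation}\label{eq:values}
  \begin{cases}
    \theta_i & \text{if $g$ is guided},\\
    c_i & \text{if $g$ is not guided, in parts 1--3 of the round},\\
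    c_{i+1}+\IND\{g\text{ is hopeful}\}\,(\theta_i-c_{i+1})/B
      & \text{if $g$ is not guided, in part 4}.
  \end{cases}
\end{equation}
By the induction hypothesis, the value at the start of round $i+1$ is
$\theta_{i+1}$ if $g$ is alive with streak $r$, and $c_{i+1}$ otherwise. For
$i=n$ the same holds at the final step, by~(b). Consider the moment just after
the streaks are updated in round $i$. If $g$ is alive with streak $r$, the
expected value is $\theta_i$, by~(a). Otherwise it is $c_{i+1}$, whether or not
$g$ dies.

In part~4, a shown key can be copied. A key that has not been shown is uniform
given the state, so every spelling matches it with probability $1/B$. This
gives~\eqref{eq:values} in part~4. In part~3, continuing is optimal if $g$ is
guided, because $\theta_i\ge c_i$. Otherwise continuing is worth at most
$c_{i+1}+1/B\le c_i$, so the value is $c_i$ whether or not the door is open. In
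part~1, a guided index remains guided exactly when the agent spells the next
letter of its marked door, and an unguided index remains unguided. This
proves~\eqref{eq:values}. None of the expectations computed here depends on the
types, so neither does $Q^g$.

For the coverability, fix all primitive randomness, including the coins in~(a)
and the coin of the first step. If round~1 is not entered, the state is
absorbing. Otherwise, a state that is not absorbing is determined by the time,
the doors and keys spelled in the previous $r$ rounds, the letters spelled in
the current round, and whether $g$ is alive. At a given time there are at most
$2W^{r+1}$ possibilities. Now apply Lemma~\ref{lem:cover}.
\end{proof}

\subsection{The systems are hard to distinguish}

Let $\PR^\pi_0$ and $\PR^\pi_g$ be the laws of the observed episode, including
rewards, in $\Sys_0$ and $\Sys_g$. Define
\begin{equation}\label{eq:vartheta}
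  \vartheta=q^s+5\sum_{j=0}^{s-1}q^j\,(3/W)^{n_j}.
\end{equation}

\begin{lemma}\label{lem:tv}
For every policy $\pi$,
\[
  \frac1{|\List|}\sum_{g\in\List}\TV(\PR^\pi_g,\PR^\pi_0)
  \le\lambda\Bigl(2\vartheta+\frac{T\Lambda}{|\List|}\Bigr).
\]
\end{lemma}
\begin{proof}
The two laws agree on episodes that do not enter round~1. We condition on
entering, which accounts for the factor $\lambda$. All probabilities below are
computed in $\Sys_0$.

\emph{Step 1: one index, one stage, and a fixed plan.} A \emph{plan} $z$
specifies a door and a key for each round and never stops. Fix a plan, an index
$g$, a stage $j$, and the streak of $g$ at the start of the stage. Let $y$ be
the record of everything displayed about $g$ during the stage, before rule~5 is
applied. Let $\varphi_y(k)$ be the probability of $y$ given that the type is
$k$. It is a product of one affine function of $k$ per round, so it is a
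polynomial of degree at most $n_j\le T-1$.

Let $\mathcal Y$ be the set of records that end with streak $r$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
  \EXP\Bigl[\IND\{y\in\mathcal Y\}\,\bigl|\PR(k\in\mathsf S\mid y)-(1-\chi)\bigr|\Bigr]
  =\sum_{y\in\mathcal Y}\Bigl|\sum_k\sigma(k)\varphi_y(k)\Bigr| .
\end{equation}

Suppose that $y\in\mathcal Y$ contains a failure. Its last failure is followed
by $r$ successful rounds that start with streak less than $r$. Neither the
marked door nor the key is shown in such a round, so each contributes the factor
$k/W$. Hence $\varphi_y$ is divisible by $k^r$, and its term in~\eqref{eq:bayes}
vanishes by Lemma~\ref{lem:types}(i).

Now consider the records with no failure. Let $\|\varphi\|$ be the sum of the
absolute values of the coefficients of $\varphi$. This norm is
submultiplicative. A success from a streak less than $r$ contributes the factor
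$k/W$, of norm $1/W$. A success from streak $r$ can be displayed in $D$ ways. If
the marked door is the planned door, the factor is $1/W$. For each of the other
$D-1$ marked doors, it is $(k-1)/((D-1)W)$. The norms of these $D$ factors add
up to $3/W$. The sequence of streaks is the same for all records with no
failure, so $\sum_y\|\varphi_y\|\le(3/W)^{n_j}$ over these records. By
Lemma~\ref{lem:types}(i) and~(ii), $|\sum_k\sigma(k)\varphi_y(k)|\le5\|\varphi_y\|$.
Thus~\eqref{eq:bayes} is at most $5(3/W)^{n_j}$.

\emph{Step 2: all indices and all plans.} Let $E_{g,j}(z)$ be the random
variable inside the expectation in~\eqref{eq:bayes}, under plan $z$. Define
\[
  E_g(z)=\sum_{j<s}\IND\{g\text{ is alive at the start of stage }j\}\,E_{g,j}(z)
  +\IND\{g\text{ survives all stages}\}.
\]
This is a function of the primitive randomness of $g$, with values in $[0,s+1]$.
The index $g$ is alive at the start of stage $j$ with probability $q^j$. The
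randomness of stage $j$ is independent of the earlier stages, and Step~1 holds
for every initial streak. Hence $\EXP[E_g(z)]\le\vartheta$.

For fixed $z$, the variables $E_g(z)$ are independent. There are
$W^n\le e^\Lambda$ plans. Using Jensen's inequality and $e^u\le1+2u$ on $[0,1]$,
\[
  \EXP\Bigl[\max_z\sum_g\frac{E_g(z)}{s+1}\Bigr]
  \le\log\sum_z\prod_g\EXP\bigl[e^{E_g(z)/(s+1)}\bigr]
  \le\Lambda+\frac{2|\List|\vartheta}{s+1}.
\]
Since $s+1\le T$, we conclude that
\begin{equation}\label{eq:max}
  \EXP\Bigl[\max_z\sum_gE_g(z)\Bigr]\le T\Lambda+2|\List|\vartheta .
\end{equation}

\emph{Step 3: adaptive policies.} Reveal the episode one item at a time, in the
order of rules 1--5. The joint probability of the types and the revealed items
is a product of the agent's action probabilities, which do not involve the
types, and of one factor for each index and stage. Therefore the posterior of
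the current type of $g$ is the one computed in Step~1, for the doors and keys
actually spelled. The posteriors of the current types are the same in $\Sys_0$
and $\Sys_g$, and the types of completed stages have no further effect.

It follows that the conditional laws of the next item differ only where (a)
or~(b) applies. At~(a), their total variation distance is $E_{g,j}(Z)$, where
$Z$ is any plan that extends the agent's actual choices. At~(b), it is at most
the indicator that $g$ has survived all stages. Coupling the two systems item by
item until they first differ gives $\TV(\PR^\pi_g,\PR^\pi_0)\le\EXP[E_g(Z)]$,
where $Z$ is the agent's plan in $\Sys_0$, completed arbitrarily if it stops.
Summing over $g$ and applying~\eqref{eq:max} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Choice of parameters.}
By taking $c$ large we may assume that $\zeta$ is smaller than any given
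absolute constant. Recall that $\log(Tn_A)=\zeta^2L$. Let $\lambda=8\varepsilon$
and $r=\lceil1/\zeta\rceil$. Let $W$ be the largest power of $n_A$ with
$W^{r+1}\le e^L/32$, let $B$ be the smallest power of $n_A$ with $B\ge8T$, and
let $D=W/B$. Then
\[
  \log W=(1-O(\zeta))\,\zeta L,\qquad \log B=O(\zeta^2L).
\]
In particular $D>T^2$. By Lemma~\ref{lem:values}, the state coverability is at
most $1+C/2\le C$.

Let $\omega=\log(n_AW)=O(\zeta L)$, so that a round takes $\omega/\log n_A$
steps. By Lemma~\ref{lem:types}(iii) and the estimates above, there is a number
$\kappa=1-O(\zeta)$ in $(0,1)$ such that
\begin{equation}\label{eq:rates}
  q\le e^{-\kappa L}\qquad\text{and}\qquad 3/W\le e^{-\kappa\omega}.
\end{equation}
Let $x_0=\Psi(\Lambda,L)$ and $x_1=x_0-3\omega$. Since $x_0\ge L$, we have
$x_1=(1-O(\zeta))x_0>0$. Set
\[
  s=\lceil x_1/L\rceil,\qquad
  n_j=\lceil(x_1-jL)/\omega\rceil\quad(0\le j<s),\qquad
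  |\List|=\lceil\Lambda e^{\kappa x_1}\rceil\le n_A^{3T}.
\]
Then $n_j\omega\le x_0-jL-2\omega$. By~\eqref{eq:triangle},
$n\omega\le\Lambda-2\omega\le(T-2)\log n_A$, which is~\eqref{eq:fit}.
By~\eqref{eq:rates}, $q^s$ and every $q^j(3/W)^{n_j}$ are at most
$e^{-\kappa x_1}$. Hence $\vartheta\le6Te^{-\kappa x_1}$, and the bound of
Lemma~\ref{lem:tv} is at most $\lambda\tau$, where $\tau=13Te^{-\kappa x_1}$. If
$c$ is large enough, then $N\le\exp((1-c\zeta)x_0)$ implies $(N+1)\tau\le1/8$.

\paragraph{The loss of any learner.}
Consider a learner that sees the displays and rewards of $N$ episodes and knows
everything except $g$. Let $d_g$ be the total variation distance between the
laws of its data in $\Sys_g$ and in $\Sys_0$. Coupling episode by episode and
using Lemma~\ref{lem:tv}, the average of $d_g$ over $g$ is at most $N\tau$.

Let $J_g$ and $J_0$ denote performance in the two systems. Then
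$0\le J_g\le\lambda$ and $J_0\le\lambda/8$, and
$J_g(\pi)\le J_0(\pi)+\TV(\PR^\pi_g,\PR^\pi_0)$. Therefore
\[
  \frac1{|\List|}\sum_g\EXP_g[J_g(\hat\pi)]
  \le\frac1{|\List|}\sum_g\bigl(\EXP_0[J_g(\hat\pi)]+\lambda d_g\bigr)
  \le\frac\lambda8+\lambda\tau+\lambda N\tau\le\frac\lambda4 .
\]
By Lemma~\ref{lem:values}, a policy that uses only the display earns at least
$\lambda/2$ in $\Sys_g$. So the loss, averaged over $g$, is at least
$\lambda/4=2\varepsilon$. It remains to place these systems in the two classes.

\paragraph{Class (C2).}
Let generator $f$ be the Bayes filter of $\Sys_f$. It compresses the history to
the current display and the posterior of the current types, and it predicts
rewards and observations according to $\Sys_f$. After an observation of
probability zero, it adopts an arbitrary posterior. Generator $g$ is exact in
$\Sys_g$.

By Lemma~\ref{lem:values}, $Q^f$ satisfies the Bellman equation of $\Sys_f$ for
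every value of the types, and hence under every posterior. So the value function
of generator $f$ is $\max_aQ^f(\cdot,a)$, which depends only on the display. By
Lemma~\ref{lem:cover}, the list has coverability at most $C$ in every $\Sys_g$.

\paragraph{Class (C3).}
We make the types part of the observation, in a form that is useless to the
learner. Let $\mathsf K$ be the finite set of type vectors, let $m$ be a large
integer, and let $\Pi$ be a permutation of $\mathsf K\times[m]$ that is fixed
across episodes. At each step the system draws a fresh uniform $u\in[m]$ and
appends the tag $\Pi(\mathbf k,u)$ to the display. Here $\mathbf k$ is the
current type vector, or a fixed vector outside the rounds.

For each $(g,\Pi)$ this is a fully observed MDP, on a state space that does not
depend on $(g,\Pi)$. Its optimal action-value function is $Q^g$, and its state
coverability is unchanged. So it belongs to (C3) with the list
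$\{Q^f\}_{f\in\List}$.

Draw $\Pi$ uniformly at random, and view the execution of $\hat\pi$ as episode
$N+1$. With probability at least $1-(N+1)^2(T+1)^2/m$, all the numbers $u$ in
these episodes are distinct. On this event each tag is uniform over the unused
tags, whatever the past and the types. A learner that sees only the displays can
generate such tags itself. Hence the loss, averaged over $(g,\Pi)$, is at least
$2\varepsilon-(N+1)^2(T+1)^2/m$. This exceeds $\varepsilon$ for large $m$.
\qed

\subsection{Discussion and related work}

The closest lower bounds concern offline learning. \citet{Foster2022} show that
realizability and concentrability do not suffice offline, in contrast to the
positive result of \citet{XieJiang2021} under a stronger coverage condition. Our
random tags follow their use of a large state space with a random hidden
structure. \citet{Jia2024} show that aggregating states with equal values can
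make concentrability grow exponentially with the horizon, and deduce that
offline policy evaluation is hard even from trajectories. The geometric decay of
the living indices in our construction is a phenomenon of the same kind. Those
arguments fix the data distribution, whereas Lemma~\ref{lem:tv} must hold for
every exploration policy.

Moment matching with Chebyshev polynomials, as in Lemma~\ref{lem:types}, is a
standard tool in lower bounds for estimating support size
\citep{WuYang2019}; see also \citet{Raskhodnikova2009}. Here it hides the number
of open doors. Streaks of length $r$ raise its effect to the $r$th power, while
the coverability grows only as the $(r+1)$st power of $W$. This is what makes
the constant in the exponent sharp.

\section{The minimax sample complexity}\label{sec:minimax}

For any one of the classes (C1)--(C3), let $N^*=N^*(T,n_A,C,\varepsilon)$ be the
least number of episodes with which some learner has loss at most $\varepsilon$
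on every instance.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, in each of the classes
\textup{(C1)--(C3)} and whenever $\zeta<1/c$,
\[
  (1-c\zeta)\,\Psi(\Lambda,L)\;\le\;\log N^*\;\le\;
  (1+c\zeta^2)\,\Psi(\Lambda,L)+2\log(1/\varepsilon).
\]
In particular, if $\log(Tn_A)=o(\log(C/\varepsilon))$ and
$\log(C/\varepsilon)=o(T\log n_A)$, then
\[
  \log N^*=(1+o(1))\sqrt{2\,T\,\log n_A\,\log(C/\varepsilon)}.
\]
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply
Theorem~\ref{thm:upper} with $\alpha=0$ and $\log|\List|\le3\Lambda$. Since
$\log(2T)\le\zeta^2L$, the properties of $\Psi$ give
$\Psi(\Lambda,\log(2CT/\varepsilon))\le(1+\zeta^2)\Psi(\Lambda,L)$. Apart from
$\varepsilon^{-2}$, the remaining factor has logarithm $O(\zeta^2L)$, and
$L\le\Psi(\Lambda,L)$. The last statement follows from~\eqref{eq:sqrt}, because
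then $\log(1/\varepsilon)\le L=o(\sqrt{\Lambda L})$.
\end{proof}

Thus knowing that the list contains an exact model of the whole system is worth
no more, to leading order, than knowing that it contains one correct value
function and its policy. For fixed $\varepsilon$, Theorem~\ref{thm:main} also
covers exponentially large $C$. There the exponent is the piecewise linear
function~\eqref{eq:Psi}, which reaches the classical value $T\log n_A$ when
$C/\varepsilon=n_A^T$.

Theorem~\ref{thm:main} requires $C/\varepsilon$ to exceed a fixed power of
$Tn_A$. Polynomial sample complexity is impossible without this requirement too.

\begin{corollary}\label{cor:constant}
There is an absolute constant $c_0>0$ such that, in each of the classes
\textup{(C1)--(C3)}, we have $N^*(T,2,3,1/8)\ge\exp(T^{c_0})$ for all large $T$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with two actions, horizon $T_0$, accuracy $1/8$,
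and coverability $C_0=(2T_0)^{\lceil4c^2\rceil}$. For large $T_0$ we have
$\zeta\le1/(2c)$, so at least $\exp(\sqrt{T_0})$ episodes are needed. Now delay
the start of the system by $iT_0$ steps, where $i$ is uniform on
$\{0,\dots,C_0-1\}$ and independent of everything else. The agent spends the
delay in a single waiting state. This changes neither the attainable performance
nor the information about the system. At any time, the waiting state and the
absorbing state each contribute at most $1$ to the state coverability, and the
other states contribute at most $C_0/C_0=1$. The new horizon $C_0T_0$ is
polynomial in $T_0$. Other horizons are obtained by padding.
\end{proof}

\section{Infinite-horizon discounted reward setup}\label{sec:discounted}

Now let $R_t\in[0,1]$ and $J(\pi)=(1-\beta)\EXP^\pi[\sum_{t\ge1}\beta^{t-1}R_t]$,
where $\beta\in(0,1)$. The learner may end an episode whenever it wishes. Assume
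that the coverability is at most $C$ at every time, that
$\log|\List|\le\log^2(1/\varepsilon)$, and that some candidate consists of the
optimal value function and a greedy policy for it. Let $N^*_\beta(\varepsilon)$
be the minimax number of episodes, and let
\[
  h=\frac{\log n_A}{\log(1/\beta)} .
\]
Importance sampling over the effective horizon uses about $\varepsilon^{-h-2}$
episodes. The next result shows that the correct exponent is of order $\sqrt h$
for large $h$, since $\sqrt{2h}-\frac12\le\Psi(h,1)\le\sqrt{2h}$.

\begin{corollary}
For fixed $n_A$, $\beta$ and $C\ge2$,
\[
  \frac{\Psi(h,1)}2
  \le\liminf_{\varepsilon\to0}\frac{\log N^*_\beta(\varepsilon)}{\log(1/\varepsilon)}
  \le\limsup_{\varepsilon\to0}\frac{\log N^*_\beta(\varepsilon)}{\log(1/\varepsilon)}
  \le\Psi(h,1)+2 .
\]
\end{corollary}
\begin{proof}
For the upper bound, take the least $T$ with $\beta^T\le\varepsilon/2$. For
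$t\le T$, use the rewards $(1-\beta)\beta^{t-1}R_t$ and the values
$\beta^{t-1}V^f_t$. The correct candidate claims $J^*$, and it is consistent
with $e_T=\beta^T$ and all other $e_t=0$. Theorem~\ref{thm:upper} with accuracy
$\varepsilon/2$ gives loss at most $\varepsilon$. Here
$\Lambda=(h+o(1))\log(1/\varepsilon)$ and
$\log\Gamma=(1+o(1))\log(1/\varepsilon)$, so the bound follows from the
continuity and homogeneity of $\Psi$.

For the lower bound, take the largest $T$ with
$(1-\beta)\beta^{T-1}\ge\sqrt\varepsilon$. Use the instances of
Theorem~\ref{thm:lower} with accuracy $\sqrt\varepsilon$, and multiply the
reward at time $t$ by $\beta^{T-t}$. The discounted performance is then
$(1-\beta)\beta^{T-1}$ times the original performance, so a loss above
$\sqrt\varepsilon$ becomes a loss above $\varepsilon$. Here
$\Lambda=(h/2+o(1))\log(1/\varepsilon)$ and
$\log(C/\sqrt\varepsilon)=(1/2+o(1))\log(1/\varepsilon)$. Moreover $\zeta\to0$,
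and $\log|\List|\le3\Lambda\le\log^2(1/\varepsilon)$ for small $\varepsilon$. The
exponent is therefore at least $\Psi(h/2,1/2)=\Psi(h,1)/2$.
\end{proof}

\section{Conclusion}

Under coverability, an agent can learn from a list of candidate approximate
information states with a number of episodes that is subexponential in the
horizon and logarithmic in the length of the list. The learned policy has the
same guarantee as planning with the correct AIS. The exponent
$\sqrt{2T\log n_A\log(C/\varepsilon)}$ is optimal, including its constant, both
for exact information states and for MDPs with a realizable action-value
function. Since the latter problem has polynomial sample complexity when the
agent can reset to visited states \citep{Mhammedi2024}, our result also measures
how much such resets are worth.

Several questions are not settled here. When $C/\varepsilon$ is a large fixed
power of $Tn_A$, we determine the exponent only up to a constant factor. When
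$C$, $\varepsilon$ and $n_A$ are constants, we know only that it lies between
$T^{c_0}$ and $O(\sqrt{T\log T})$. The discounted bounds differ by a factor of
about two in the exponent. Finally, our results are statistical: graduated
optimism takes time at least linear in the length of the list, and we do not
know whether gradient methods such as those of \citet{AIS} can attain the same
rate.

\end{document}
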